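\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tail}{\bar\Phi}

\title{Error bars for the square root rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The square root rule pools $K$ steps of adaptive importance sampling with
weights proportional to $k^{1/2}$. It is nearly efficient when the step
variances decay like $k^{-y}$ with $0\le y\le1$. We study its confidence
interval when the rate $y$ may change at every step in response to the data.
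The studentized error then need not be asymptotically normal. We show that
adding $0.3$ to the normal critical value restores asymptotic coverage for
every such sampler with bounded kurtosis. For Gaussian steps with known
variances this holds at every $K$. With equal weights no finite critical value
works. We also find the exact asymptotics of the worst case. When $K\to\infty$
and then the critical value $z\to\infty$, the nominal error probability is
inflated by a factor asymptotic to $(\kappa/4)z^{4/3}\log z$, where
$\kappa^2/2$ is the value of Chernoff's density at zero.
\end{abstract}

\section{Introduction}

\citet{oz} give a simple way to pool the steps of an adaptive importance
sampler, along with an unbiased estimate of the variance of the result. This
paper asks whether the error bar formed from those two can be trusted.

The goal in importance sampling is to estimate $\mu=\int fp$ for an integrand
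$f$ and a density $p$. At step $k$ we choose a density $q_k$ using the earlier
steps, draw $n$ points from it, and average $fp/q_k$ to get $\hat\mu_k$. The
same points give the usual estimate $\hat\sigma_k^2$ of the conditional
variance $\sigma_k^2$ of $\hat\mu_k$. Weights proportional to $k^x$ lead to
\begin{align}\label{eq:pool}
\hat\mu=\frac{\sum_{k=1}^Kk^x\hat\mu_k}{\sum_{k=1}^Kk^x},\qquad
\hat s^2=\frac{\sum_{k=1}^Kk^{2x}\hat\sigma_k^2}{(\sum_{k=1}^Kk^x)^2},\qquad
T_K=\frac{\hat\mu-\mu}{\hat s}.
\end{align}
The square root rule has $x=1/2$. Owen and Zhou prove that its variance is
within a factor $9/8$ of that of the best fixed weights whenever
$\var(\hat\mu_k)\propto k^{-y}$ for some $y\in[0,1]$.

A user will report $\hat\mu\pm z\hat s$, expecting to miss on each side with
the normal tail probability $\tail(z)$. But the progress of an adaptive sampler
depends on what it has drawn. The same points that make the error positive or
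negative also decide how quickly later variances fall. To model this we let the
rate be a data dependent $y_k\in[0,1]$, and we call such samplers steady.
There are three main findings.
\begin{enumerate}
\item For the square root rule, $\hat\mu\pm(z+0.3)\hat s$ has at least the
coverage that normal theory assigns to $\hat\mu\pm z\hat s$, in large samples,
for all steady samplers.
\item Without that correction, the worst case error probability on each side is
asymptotic to $(\kappa/4)z^{4/3}\log(z)\tail(z)$ for large $z$, where
$\kappa/4\doteq0.308$.
\item With equal weights, the worst case coverage is zero for every $z$.
\end{enumerate}
So the square root rule, which was designed for efficiency, also protects the
error bar.

Section~\ref{sec:earlier} reviews what is known about studentizing under
adaptation. Section~\ref{sec:nota} defines steady samplers and
Section~\ref{sec:limit} reduces their worst case to a Brownian control problem.
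Sections~\ref{sec:unif} and~\ref{sec:tail} prove the first two findings.
Section~\ref{sec:robust} proves the third and shows that an assumption on
unconditional variances would not be enough. Section~\ref{sec:gene} treats
other ranges for $y_k$, and Section~\ref{sec:conc} concludes.

\section{Studentizing under adaptation}\label{sec:earlier}

Central limit theorems for adaptive importance sampling require the conditional
variances to settle down. See \citet{ob} and \citet{dp}. In the latter, the
conditional variance converges almost surely to a constant, and the limit law
is degenerate if that constant is zero. The general martingale theorem
\citep{hh} needs the suitably scaled sum of conditional variances to converge
in probability. A steady sampler need not have that property.

Failures of normality are known in adaptive experiments \citep{zjm}. One
remedy is to choose weights that stabilize the variance \citep{lv,hadad}. That
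gives up deterministic weights, which are the attraction of the square root
rule. Confidence sequences \citep{howard} allow arbitrary adaptation, at the
price of an iterated logarithm in their width.

The closest work concerns the largest type I error of a test that ignores
adaptation. If a trial has two stages and the size of the second is chosen
after seeing the first, then the one sided error can reach
$\tail(z)+e^{-z^2/2}/4$ \citep{ph}. This is an inflation of order $z$.
\citet{gb} extend that calculation. If the experimenter may stop at any point
in a bounded range of information, then the inflation has order $z^2$ and grows
with the logarithm of that range \citep{sieg}. \citet{pz} study tests in which
each variance is chosen adaptively from a fixed interval.

Our constraint is of a different kind. It limits the speed at which the
variance changes. The total variance can still range over a factor of order
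$K$, so bounds from optional stopping become useless as $K\to\infty$. We know of
no earlier coverage bound under such a constraint, and no earlier appearance of
the inflation rate $z^{4/3}\log z$.

\section{Notation}\label{sec:nota}

Let $\cg_k$ contain everything known after step $k$, including any auxiliary
randomness. Given $\cg_{k-1}$, step $k$ yields $n\ge2$ IID values $Y_{ki}$ with
mean $\mu$, variance $n\sigma_k^2\in(0,\infty)$, and kurtosis at most a fixed
$\Gamma\ge3$. Their average is $\hat\mu_k$ and
$\hat\sigma_k^2=\sum_i(Y_{ki}-\hat\mu_k)^2/(n(n-1))$. The sampler is
\emph{Gaussian} if these conditional distributions are normal. It is
\emph{steady} if, with probability one,
\begin{align}\label{eq:steady}
\frac{\sigma_{k+1}^2}{\sigma_k^2}=\Bigl(\frac{k}{k+1}\Bigr)^{y_k}
\quad\text{with}\quad 0\le y_k\le1,\qquad 1\le k<K.
\end{align}
Equivalently, $\sigma_k^2$ never rises and $k\sigma_k^2$ never falls. The rate
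$y_k$ may depend on $\cg_k$ in any way.

Put $\eps_k=(\hat\mu_k-\mu)/\sigma_k$. The version of $T_K$ with known
variances is
$$
T_K^\circ=\sum_{k=1}^Kk^x\sigma_k\eps_k\Bigm/
\Bigl(\sum_{k=1}^Kk^{2x}\sigma_k^2\Bigr)^{1/2}.
$$
We set $T_K=0$ if $\hat s=0$. The worst case error probability is
$$
\alpha(z)=\limsup_{K\to\infty}\,\sup\,\pr(T_K>z),
$$
where the supremum is over $n$ and all steady samplers. The class is closed
under $Y\mapsto2\mu-Y$, so upper bounds for $T_K$ apply to $-T_K$ too. We write
$\varphi$ for the standard normal density and take $\sgn(0)=1$.

From Theorem 1 of \citet{oz} we need the inequality
\begin{align}\label{eq:oz}
K\sum_{k=1}^Kk\Bigm/\Bigl(\sum_{k=1}^Kk^{1/2}\Bigr)^2\le\frac98,\qquad K\ge1.
\end{align}
It also shows that steadiness does no harm to their variance guarantee. Suppose
that $\e(\sigma_1^2)<\infty$ and let $u_k=k^{1/2}\e(\sigma_k^2)$. The
inefficiency of the square root rule is
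$\sum_{j,k}\sqrt{jk}\cosh(\log(u_j/u_k))/(\sum_k\sqrt k)^2$. Steadiness gives
$|\log(u_j/u_k)|\le|\log(j/k)|/2$, and equality there gives the left side
of~\eqref{eq:oz}.

\section{Brownian limit}\label{sec:limit}

Until Section~\ref{sec:robust} we take $x>0$ and write
$$a=2x,\qquad b=2x+1,\qquad \Delta=b-a,\qquad \bar g=(a+b)/2.$$
Here $\Delta=1$, but keeping the symbol lets us reuse the proofs in
Section~\ref{sec:gene}. Constants $C$, and those implied by $O(\cdot)$, depend
only on $a$, $b$ and $\Gamma$ unless we say otherwise.

Time is $t=\log(k/K)\in(-\infty,0]$. Let $W$ have standard Brownian increments
with respect to a filtration $\cf_t$. A \emph{scheme} is an adapted process
$r_t>0$ whose logarithm is Lipschitz with derivative $g_t\in[a,b]$, and which
equals $e^{bt}$ before some nonrandom time. It is the rate at which variance
accumulates, and $g$ corresponds to $2x+1-y$. Define
$$
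M_t=\int_{-\infty}^t\!\sqrt{r_s}\rd W_s,\qquad
Q_t=\int_{-\infty}^t\! r_s\rd s,\qquad
S_t=\frac{M_t}{\sqrt{Q_t}},\qquad v_t=\frac{r_t}{Q_t}.
$$
Then $a\le v_t\le b$ and $v_t'=v_t(g_t-v_t)$. Let $S=S_0$, and let
$\alpha_*(z)$ be the supremum of $\pr(S>z)$ over schemes.

Integration by parts gives $M_t=\int_{-\infty}^t(W_t-W_s)\rd\sqrt{r_s}$, and so
$|S_t|\le C\int_0^\infty e^{-as/2}|W_t-W_{t-s}|\rd s$. This bound does not
involve the scheme. Its supremum over a unit interval $I\subset(-\infty,0]$ is
a finite Gaussian seminorm whose law does not depend on $I$. By Fernique's
theorem,
\begin{align}\label{eq:subg}
\pr\Bigl(\sup_{t\in I}|S_t|>w\Bigr)\le Ce^{-w^2/C},\qquad w>0.
\end{align}

\begin{lemma}\label{lem:limit}
For every scheme there are steady importance samplers with $T_K\to S$ in
probability, and steady Gaussian samplers with $T_K^\circ\to S$ in probability.
Moreover $\alpha_*(z)\le\alpha(z)\le\alpha_*(z')$ whenever $z'<z$.
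\end{lemma}

\begin{proof}
Let $c_k=k^x\sigma_k/(K^x\sigma_K)$. Steadiness gives
\begin{align}\label{eq:env}
(k/K)^{(b-1)/2}\le c_k\le(k/K)^{(a-1)/2},\qquad |c_{k+1}-c_k|\le Cc_k/k.
\end{align}
Both $\eps_k$ and $\delta_k=\hat\sigma_k^2/\sigma_k^2-1$ are martingale
differences with bounded second moments, so their $k$th partial sums have $L^1$
norm $O(\sqrt k)$. Summing by parts and using the nonrandom bounds
in~\eqref{eq:env}, we get for $m\le K$
\begin{align}\label{eq:early}
\e\Bigl|\frac1{\sqrt K}\sum_{k\le m}c_k\eps_k\Bigr|
\le C\Bigl(\frac mK\Bigr)^{a/2},\qquad
\frac1K\sum_{k\le m}c_k^2\le C\Bigl(\frac mK\Bigr)^{a},
\end{align}
and also $\e|\sum_kc_k^2\delta_k|\le C\sum_k(k/K)^{a-1}k^{-1/2}=o(K)$. Since
$\sum_kc_k^2\ge K/C$, it follows that $T_K-T_K^\circ\to0$ in probability,
uniformly over samplers.

Let $B^K$ and $c^K$ interpolate $K^{-1/2}\sum_{j\le k}\eps_j$ and $c_k$
linearly between the points $k/K$. Suppose that $(B^K,c^K)\to(B,c)$ locally
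uniformly on $(0,1]$, in law or in probability, with $B$ a Brownian motion.
Summation by parts away from zero, and~\eqref{eq:early} near zero, show that in
the same sense
\begin{align}\label{eq:conv}
T_K^\circ\to\Bigl(c(1)B(1)-\int_0^1B\rd c\Bigr)\Bigm/
\Bigl(\int_0^1c^2\Bigr)^{1/2}.
\end{align}
The right side is $S$ if $\rd B(u)=\sqrt u\rd W_{\log u}$ and $c(u)$ is
proportional to $\tilde c(u)=(r_{\log u}/u)^{1/2}$ for a scheme $r$.

For the upper bound, fix $\eta>0$ and put $m=\lceil\eta K\rceil$. Replace $c_k$
for $k<m$ by $c_m(k/m)^{(b-1)/2}$. This preserves~\eqref{eq:env}, so
by~\eqref{eq:early} the change in $T_K^\circ$ tends to zero in probability as
$K\to\infty$ and then $\eta\to0$. Now $c_k/c_m$ is predictable, and nonrandom
for $k\le m$. The pair $(B^K,c^K)$ is tight, by the martingale invariance
principle \citep{hh} and~\eqref{eq:env}. The $\eps_k$ have conditional variance
one and bounded fourth moments. Hence in any limit $B$ is a Brownian motion for
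the filtration generated by $B$ and $c/c(\eta)$. The limit therefore comes from
a scheme, and $\alpha(z)\le\alpha_*(z')$.

Conversely, take a scheme and the associated $B$, extended past time one. Let
$k^x\sigma_k$ be a nonrandom multiple of $\tilde c((1-K^{-1/4})k/K)$. These
variances satisfy~\eqref{eq:steady}. For large $K$, $\sigma_k$ is known at time
$(k-1)/K$. Taking $\eps_k=\sqrt K(B(k/K)-B((k-1)/K))$ gives the Gaussian
samplers.

For importance samplers take $f=1$, $p$ uniform on $(0,1)$, and $n=2$. Choose
the multiple so that $s_k=\sqrt2\sigma_k<1$. Let $q_k$ equal $1/(1+s_k)$ on
$(0,(1+s_k)/2)$ and $1/(1-s_k)$ on the rest of $(0,1)$. Then $Y_{ki}=1\pm s_k$
with fair signs. Generate the signs from the successive moves of $B$ by
$\pm(2K)^{-1/2}$. Move $j$ ends at time $j/(2K)+O_p(K^{-1/2})$, uniformly in
$j\le2K$. So with probability tending to one, every $\sigma_k$ is known when
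step $k$ begins. If one is not, continue in any steady way. In both
constructions~\eqref{eq:conv} holds in probability, and
$\alpha_*(z)\le\alpha(z)$ follows.
\end{proof}

\section{A safe critical value}\label{sec:unif}

\begin{theorem}\label{thm:unif}
Let $x=1/2$ and $z\ge0$. For every $K\ge1$ and every steady Gaussian sampler,
\begin{align}\label{eq:exact}
\pr(T_K^\circ>z+0.3)\le\tail(z).
\end{align}
For every sequence of steady samplers with $nK\to\infty$,
\begin{align}\label{eq:asym}
\limsup\,\pr(T_K>z+0.3)\le\tail(z).
\end{align}
\end{theorem}

Thus $\hat\mu\pm2.26\hat s$ has asymptotic coverage at least $95\%$, and the
uncorrected $\hat\mu\pm1.96\hat s$ has at least $90\%$. This covers both a few
large steps and many small ones.

Some correction is needed already for $K=2$. There
$T_2^\circ=\eps_1\cos\vartheta+\eps_2\sin\vartheta$, where
$\vartheta\in[\pi/4,\arctan\sqrt2]$ may depend on $\eps_1$. As in \citet{ph},
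minimizing $(z-\eps_1\cos\vartheta)/\sin\vartheta$ makes $\{T_2^\circ>z\}$ the
union of all the corresponding half planes. For a Gaussian sampler its
probability is $\tail(z)+(\arctan\sqrt2-\pi/4)e^{-z^2/2}/(2\pi)$, which turns a
nominal $2.5\%$ into $2.9\%$.

The proof bounds all variance sequences at once, a standard device in
simultaneous inference that goes back to \citet{hot}. The point is that the
maximum stays small however large $K$ is.

\begin{lemma}\label{lem:width}
Let $F(\eps)$ be the maximum of $\sum_{k=1}^K\sqrt k\sigma_k\eps_k$ over
positive sequences satisfying~\eqref{eq:steady} and $\sum_kk\sigma_k^2=1$. If
$\eps\sim N(0,I_K)$, then $\e(F(\eps))<0.299$.
\end{lemma}

\begin{proof}
Let $m_k=k(k+1)/2$, $A_k=\sum_{j\le k}\sqrt j\eps_j$ and
$D_k=A_k-(m_k/m_K)A_K$. Summation by parts gives
\begin{align}\label{eq:parts}
\sum_{k=1}^K\sqrt k\sigma_k\eps_k
=R\frac{A_K}{\sqrt{m_K}}+\sum_{k<K}(\sigma_k-\sigma_{k+1})D_k,
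\qquad R=\frac{\sum_kk\sigma_k}{\sqrt{m_K}}.
\end{align}
Cauchy--Schwarz gives $R\le1$. For a lower bound take $w_k\propto k^{-1/2}$
with $\sum_kkw_k=\sum_kk\sigma_k$. Because $\sigma_k/w_k$ is nondecreasing,
$w_k-\sigma_k$ is first nonnegative and then nonpositive. Also $w_k+\sigma_k$
is decreasing. Hence $\sum_kk(w_k-\sigma_k)(w_k+\sigma_k)\ge0$, and
by~\eqref{eq:oz},
$$1\le\sum_kkw_k^2=\frac{R^2Km_K}{(\sum_k\sqrt k)^2}\le\frac98R^2.$$
The maximum of the first term in~\eqref{eq:parts} therefore has mean at most
$(1-\sqrt{8/9})/\sqrt{2\pi}$.

Steadiness gives $\sigma_j\ge\sigma_k$ for $j\le k$ and
$j\sigma_j^2\ge k\sigma_k^2$ for $j>k$. So $1\ge\sigma_k^2k(2K+1-k)/2$, and
$$
0\le\sigma_k-\sigma_{k+1}\le d_k\equiv
\Bigl(1-\sqrt{\tfrac k{k+1}}\Bigr)\sqrt{\frac2{k(2K+1-k)}}.
$$
With $u=k/K$ we have $\var(D_k)=m_k(1-m_k/m_K)\le m_k(1-u^2)$. Therefore
$$
d_k\sqrt{\var(D_k)}\le(\sqrt{k+1}-\sqrt k)\sqrt{\frac{1-u^2}{2K+1-k}}
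\le\frac1{2K}\sqrt{\frac{1-u^2}{u(2-u)}}.
$$
The last expression decreases in $u$, so its sum over $k$ is at most
$$
\frac12\int_0^1\sqrt{\frac{1-u^2}{u(2-u)}}\rd u
=\frac12\int_0^{\pi/2}\!\sqrt{2\cos\vartheta-\cos^2\vartheta}\rd\vartheta
\le\frac12\sqrt{\pi-\frac{\pi^2}8},
$$
using $u=1-\cos\vartheta$ and Cauchy--Schwarz. The sum on the right
of~\eqref{eq:parts} is at most $\sum_kd_k\max(D_k,0)$. Altogether,
\[
\e(F(\eps))\le\frac1{\sqrt{2\pi}}
\Bigl(1-\sqrt{\frac89}+\frac12\sqrt{\pi-\frac{\pi^2}8}\Bigr)=0.2983\ldots.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
The function $F$ is a maximum of linear forms of norm one, so it is convex and
$1$-Lipschitz. A convex function of a Gaussian vector has median no larger than
its mean \citep{kwap}. A $1$-Lipschitz function of a standard Gaussian vector
exceeds its median by more than $z\ge0$ with probability at most $\tail(z)$
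\citep{borell}. So Lemma~\ref{lem:width} gives
\begin{align}\label{eq:F}
\pr(F(\eps)>z+0.299)\le\tail(z).
\end{align}
In a Gaussian sampler the $\eps_k$ are IID $N(0,1)$, and always
$T_K^\circ\le F(\eps)$. This proves~\eqref{eq:exact}.

For~\eqref{eq:asym} we may pass to a subsequence on which $K$ is constant or
tends to infinity. If $K$ is constant, then $n\to\infty$ and
$\hat\sigma_k/\sigma_k\to1$ in probability. The Berry--Esseen theorem, applied
conditionally at each step, gives $\eps\to N(0,I_K)$ in law, and
\eqref{eq:F} applies. If $K\to\infty$, then~\eqref{eq:F} and the Gaussian
samplers of Lemma~\ref{lem:limit} give
$\alpha(z+0.3)\le\alpha_*(z+0.299)\le\tail(z)$.
\end{proof}

\section{The worst case tail}\label{sec:tail}

The bound in Theorem~\ref{thm:unif} would hold even if the variances could
depend on future errors. A real sampler cannot see the future, and at high
confidence levels that matters. Define
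$$
\kappa=\lim_{h\downarrow0}\frac1h\,
\pr\bigl(B(s)\le h+s^2\text{ for all }s\ge0\bigr)
$$
for a standard Brownian motion $B$. The location of the maximum of two sided
Brownian motion minus $s^2$ has density $\kappa^2/2$ at zero
\citep{chern,groen}. That value is about $0.7583$ \citep{gw}, so
$\kappa\doteq1.2315$.

\begin{theorem}\label{thm:tail}
For weights $k^x$ with $x>0$, as $z\to\infty$,
\begin{align}\label{eq:tail}
\alpha(z)\sim\frac\kappa4\Bigl(\frac{\Delta z}a\Bigr)^{4/3}\log(z)\,\tail(z).
\end{align}
The worst case for $\pr(|T_K|>z)$ is asymptotic to twice this. Both are
approached by importance samplers.
\end{theorem}

For the square root rule $\Delta/a=1$. The critical value that guarantees error
probability $\tail(z)$ is then
$$
z+\frac{\frac43\log z+\log\log z+\log(\kappa/4)+o(1)}z,
$$
so the correction needed tends to zero. These are statements about the far
tail, and they should not be used numerically at $z=1.96$.

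The inflation has two sources. Along paths that end with a large error, the
error appears to have a drift $\lambda$ per unit of variance. A fixed variance
sequence can exploit only values of $\log\lambda$ in a range of order $1/z$. An
adaptive one can detect the drift early and then steer its total variance,
which widens that range to order $\log z$. Near the end it can also steer the
statistic toward $z$. Its power to do so fades quadratically in the time that
remains, and the contest between that parabola and Brownian noise contributes
$z^{1/3}$.

We need two lemmas. The first shows, among other things, that $\kappa$ exists.

\begin{lemma}\label{lem:para}
We have $0<\kappa<\infty$. Fix $\eta>0$ and let $c\to\infty$ with
$\gamma=o(c^{1/3})$ and $0<\delta=o(c^{-1/3})$. Then
$$
\pr\Bigl(\max_{0\le s\le\eta}\bigl(B(s)-cs^2-\gamma s\bigr)\le\delta\Bigr)
\sim\kappa c^{1/3}\delta.
$$
\end{lemma}

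\begin{proof}
Let $P(h,\gamma,H)$ be the probability that $B(s)\le h+s^2+\gamma s$ on
$[0,H]$. By Brownian scaling it suffices to show that $P(h,\gamma,H)/h$ has a
finite positive limit as $h\downarrow0$, $\gamma\to0$ and $H\to\infty$, with
$H=\infty$ allowed.

First fix $H<\infty$. Let $R$ be the modulus of a three dimensional Brownian
motion started at distance $h$ from the origin. It is the Doob transform of
Brownian motion killed at zero, so the Cameron--Martin formula gives
$$
\frac{P(h,\gamma,H)}h=\e\Bigl[\frac1{R_H}\exp\Bigl(\int_0^H(2s+\gamma)\rd R_s
-\frac12\int_0^H(2s+\gamma)^2\rd s\Bigr)\Bigr].
$$
After integration by parts, the exponential is continuous in $(h,\gamma)$ and
locally bounded in every $L^p$, while $1/R_H$ is bounded in $L^2$. So the
expectation tends to some $\kappa_H\in(0,\infty)$, which is nonincreasing in
$H$.

Brownian covariances are nonnegative. For $|\gamma|\le1$, Slepian's inequality
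therefore gives $P(h,\gamma,\infty)\ge p_HP(h,\gamma,H)$, where $p_H$ is the
probability that $B(s)\le s^2-s$ for all $s\ge H$. Every limit point of the
ratio thus lies in $[p_H\kappa_H,\kappa_H]$ for every $H$. Finally $p_H\to1$.
\end{proof}

For $\lambda>0$, let $\pr_\lambda$ have density
$\exp(\lambda M_0-\lambda^2Q_0/2)$ with respect to $\pr$. Under $\pr_\lambda$
the increments $\rd W_t^\lambda=\rd W_t-\lambda\sqrt{r_t}\rd t$ are Brownian,
and
$$Z_t=S_t-\lambda\sqrt{Q_t}$$
satisfies~\eqref{eq:subg} in place of $S_t$. Put $\ell=\log z$ and fix a small
$\eta>0$. The estimates in the rest of this section hold for $z$ beyond a
threshold depending on $\eta$, uniformly in the scheme and in $\lambda$.

For $t=-s\in[-\eta,0]$ put $h_t=(e^{\bar gs}-1)/\bar g$ and
$\bar Q_t=Q_t+r_th_t$. This is the value $Q_0$ would take if $g$ equaled
$\bar g$ from time $t$ on. It satisfies $\bar Q_t'=r_th_t(g_t-\bar g)$, so that
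$\bar Q_t=Q_0(1+O(s^2))$. Define the projected overshoot
\begin{align}\label{eq:X}
X_t=\frac{M_t+\lambda r_th_t-z\bar Q_t^{1/2}}{\sqrt{r_t}}
=\frac{Z_t}{\sqrt{v_t}}
+\Bigl(\frac{\bar Q_t}{r_t}\Bigr)^{1/2}(\lambda\bar Q_t^{1/2}-z).
\end{align}
Then $S-z=\sqrt{v_0}X_0$, and $\rd X_t=\rd W_t^\lambda+\psi_t\rd t$ with
\begin{align}\label{eq:drift}
\psi_t=\Bigl(\lambda\bar Q_t^{1/2}-\frac z2\Bigr)
\Bigl(\frac{r_t}{\bar Q_t}\Bigr)^{1/2}h_t(g_t-\bar g)-\frac{g_t}2X_t.
\end{align}
Write $v=v_{-\eta}$ and $c=z\Delta\sqrt v/8$. On $[-\eta,0]$, each of $v_t/v$,
$r_t/(v\bar Q_t)$ and $h_t/s$ is $1+O(\eta)$.

The next lemma limits how well any scheme can aim. It compares $X$ with a
reflected process, as is usual for controls with bounded drift \citep{iw}.

\begin{lemma}\label{lem:aim}
Let $E$ be the event that $|S-z|\le1$ and $|Z_t|\le\ell^2$ on $[-\eta,0]$. For
every interval $J$,
$$
\pr_\lambda(E,\ X_0\in J\mid\cf_{-\eta})
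\le(1+C\eta)\frac\kappa2c^{1/3}|J|.
$$
\end{lemma}

\begin{proof}
On $E$ we have $\lambda\sqrt{Q_0}=z+O(\ell^2)$. Hence both
$\lambda\bar Q_t^{1/2}-z$ and $X_t$ are $O(\ell^2+zs^2)$. Since
$|g_t-\bar g|\le\Delta/2$, equation~\eqref{eq:drift} gives
$$|\psi_t|\le2(1+C\eta)cs+C\ell^2\quad\text{on }E.$$
Let $X^*$ start from $X_{-\eta}$, with the same noise as $X$ and with drift
$\psi_t$ truncated at this bound. Then $X^*=X$ on $E$. For any real $\xi$,
Tanaka's formula gives
$$
|X_0^*-\xi|\ge\max_{0\le s\le\eta}\Bigl(
\int_{-s}^0\sgn(X^*_t-\xi)\rd W_t^\lambda-(1+C\eta)cs^2-C\ell^2s\Bigr).
$$
As a process in $s$, the integral is a standard Brownian motion independent of
$\cf_{-\eta}$. Lemma~\ref{lem:para} now proves the claim for
$J=[\xi-\delta,\xi+\delta]$ with $\delta\le1/z$. Longer intervals can be
subdivided.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
By Lemma~\ref{lem:limit} with $z'=z-z^{-2}$, it suffices to
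prove~\eqref{eq:tail} for $\alpha_*$. The scheme in our lower bound is
symmetric in the sign of $M$, which will give the two sided claim.

We mix likelihood ratios over $\lambda$, as \citet{ls} do for repeated
significance tests. Let $A=\{z<S\le z+1\}$. On $A$, the substitution
$w=S-\lambda\sqrt{Q_0}$ gives
$$
\int_0^\infty e^{\lambda M_0-\lambda^2Q_0/2}\,1_{|Z_0|\le\ell}\,
\frac{\rd\lambda}\lambda
=e^{S^2/2}\int_{-\ell}^\ell\frac{e^{-w^2/2}}{S-w}\rd w
=\frac{1+o(1)}{z\varphi(S)}.
$$
Therefore
\begin{align}\label{eq:mix}
\pr(A)=(1+o(1))\int_0^\infty
\e_\lambda\bigl(z\varphi(S);\,A,\,|Z_0|\le\ell\bigr)\frac{\rd\lambda}\lambda.
\end{align}
We will show that the integrand can be as large as
$$\Lambda=\frac\kappa4\Bigl(\frac{\Delta z}a\Bigr)^{1/3}\varphi(z)$$
over a range of $\log\lambda$ of length $\Delta\ell/a$, and that nothing better
is possible. The product of these is asymptotic to the right side
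of~\eqref{eq:tail}.

\smallskip\noindent\emph{Upper bound.}
Given $\cf_{-\eta}$, the probability that $|W_t^\lambda-W_0^\lambda|>\ell$
somewhere on $[-\eta,0]$ is $o(1/z)$. Outside that event, integration by parts
shows that $|Z_0|\le\ell$ implies $|Z_t|\le C\ell\le\ell^2$ on $[-\eta,0]$. On
$A$ we have $X_0>0$ and
$\varphi(S)\le\varphi(z)\exp(-(1-C\eta)z\sqrt vX_0)$. Lemma~\ref{lem:aim} then
gives
\begin{align}\label{eq:height}
\e_\lambda\bigl(z\varphi(S);\,A,\,|Z_0|\le\ell\mid\cf_{-\eta}\bigr)
\le(1+C\eta)\frac{\kappa c^{1/3}}{2\sqrt v}\varphi(z)\le(1+C\eta)\Lambda,
\end{align}
because $c^{1/3}/\sqrt v=(\Delta z/v)^{1/3}/2$ and $v\ge a$.

Let $\tau_\lambda$ be the stopping time at which $\lambda\sqrt{Q_t}=1/\ell$. On
$A\cap\{|Z_0|\le\ell\}$ we have $\lambda\sqrt{Q_0}\sim z$, and so
$\int_{\tau_\lambda}^0v_t\rd t=\log(Q_0/Q_{\tau_\lambda})\sim2\ell$. Hence
$\tau_\lambda$ lies in a nonrandom interval
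$$I=\bigl[-(2+o(1))\ell/a,\ -(2-o(1))\ell/b\bigr].$$
The event $\{\tau_\lambda\in I\}$ belongs to $\cf_{-\eta}$. The likelihood
ratio at time $\tau_\lambda$ is at most $\exp(S_{\tau_\lambda}/\ell)$. On each
path, change variables from $\lambda$ to $t=\tau_\lambda$, for which
$|\mathrm{d}\lambda/\lambda|=v_t\rd t/2$. Using~\eqref{eq:subg},
\begin{align}\label{eq:range}
\int_0^\infty\pr_\lambda(\tau_\lambda\in I)\frac{\rd\lambda}\lambda
\le\frac b2\int_I\e\bigl(e^{S_t/\ell}\bigr)\rd t
=(1+o(1))\frac{\Delta\ell}a.
\end{align}
Equations~\eqref{eq:mix}, \eqref{eq:height} and~\eqref{eq:range} give
$\pr(A)\le(1+C\eta)\Lambda\Delta\ell/a$. Apply this at $z,z+1,z+2,\dots$ and
add. The first term dominates, so $\alpha_*(z)$ obeys a bound of the same form.

\smallskip\noindent\emph{Lower bound.}
We build one scheme, not depending on $\lambda$, in three phases. It uses $g=b$
up to a stopping time $\tau$, then $g=a$ up to time $-\eta$, and then a
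feedback rule. Let
$$t_1=-2(1-\eta)\ell/a\qquad\text{and}\qquad t_2=-\eta\ell.$$
If the switch occurs at $t\in[t_1,t_2]$, then $Q_t=e^{bt}/b$ and
$\bar Q_{-\eta}=H(t)^2Q_t$. Here $H$ is a nonrandom continuous function with
$1/C\le H(t)e^{at/2}\le C$. In particular $H(t)\le Cz^{1-\eta}$. Let $\tau$ be
the first $t\in[t_1,t_2]$ with $|S_t|H(t)\ge z$, or $t_2$ if there is none. The
second phase lasts at least $\eta\ell-\eta$, so $v=a+o(1)$.

In the third phase, if $M_{-\eta}\ge0$, let $\hat X_t$ be the first expression
in~\eqref{eq:X} with $\lambda$ replaced by
$\hat\lambda=M_{-\eta}/Q_{-\eta}$, and take
$$
g_t=\bar g-\frac\Delta2\max\bigl(-1,\min(1,z^2\hat X_t)\bigr).
$$
If $M_{-\eta}<0$, apply the same rule to $-M$. The resulting equations for
$(M,Q,r)$ have locally Lipschitz coefficients and cannot explode, so they
define a scheme.

Put $G(t)=H(t)(e^{bt}/b)^{1/2}$ and consider
\begin{align}\label{eq:lams}
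\frac{2z}{G(t_2)}\le\lambda\le\frac z{2G(t_1)}.
\end{align}
This range of $\log\lambda$ has length
$\Delta(t_2-t_1)/2+O(1)\ge(1-C\eta)\Delta\ell/a$. Let $E'$ be the event that
$|Z_t|\le\ell$ on $[t_1,0]$. By~\eqref{eq:subg}, $\pr_\lambda(E')=1-o(1/z)$. On
$E'$ we have $|S_t|H(t)=\lambda G(t)+o(z)$ for $t_1\le t\le\tau$.
So~\eqref{eq:lams} forces $t_1<\tau<t_2$ and $|S_\tau|H(\tau)=z$. It follows
that on $E'$,
$$
\lambda\bar Q_{-\eta}^{1/2}=z+o(z),\qquad X_{-\eta}=o(z),\qquad M_{-\eta}>0,
$$
and that $\lambda\bar Q_t^{1/2}=z(1+O(\eta))$ throughout the third phase.

The difference $\hat X_t-X_t=Z_{-\eta}(r_t/Q_{-\eta})^{1/2}h_t$ vanishes at
$t=0$. On $E'$, it and its derivative are $O(\ell)$. The last term
of~\eqref{eq:drift} is then $-g_t\hat X_t/2+O(\ell)$, and $-g_t\hat X_t/2$
points toward zero. So on $E'$, whenever $|\hat X_t|>z^{-2}$, the drift of
$|\hat X_t|$ is at most $-2c_-s+C\ell$, where $c_-=(1-C\eta)c_0$ and
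$c_0=z\Delta\sqrt a/8$.

Let $B(s)=\int_{-s}^0\sgn(\hat X_t)\rd W_t^\lambda$, a standard Brownian
motion. If $E'$ holds and $|\hat X_t|>z^{-2}$ on all of $[-\eta,0]$, then
$B(\eta)\ge c_-\eta^2-o(z)$, which has probability $o(1/z)$. Otherwise,
starting from the last time that $|\hat X_t|\le z^{-2}$, we find on $E'$ that
$$
|X_0|\le z^{-2}+\max_{0\le s\le\eta}\bigl(B(s)-c_-s^2+C\ell s\bigr).
$$
For each fixed $w>0$ and large $z$, Lemma~\ref{lem:para} therefore gives
$$\pr_\lambda(E',\ |zX_0|\le w)\ge(1-C\eta)\kappa c_0^{1/3}w/z.$$
By Lemma~\ref{lem:aim}, the part of this event with $X_0\le0$ has probability
at most $(1+C\eta)\kappa c_0^{1/3}w/(2z)$. Subtracting,
$$\pr_\lambda(E',\ A,\ zX_0\le w)\ge(1-C\eta)\kappa c_0^{1/3}w/(2z).$$
On $A$ we have $\varphi(S)\ge\varphi(z)e^{-\beta zX_0}$ with
$\beta=(1+C\eta)\sqrt a$. Integrate the last display against
$\beta e^{-\beta w}\rd w$ and use Fatou's lemma. This shows that the integrand
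in~\eqref{eq:mix} is at least $(1-C\eta)\Lambda$, uniformly
over~\eqref{eq:lams}. Hence $\alpha_*(z)\ge(1-C\eta)\Lambda\Delta\ell/a$.
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Robustness}\label{sec:robust}

The constant in Theorem~\ref{thm:tail} diverges as $x\to0$. For the plain
average of the $\hat\mu_k$ there is no guarantee at all.

\begin{proposition}\label{prop:equal}
If $x=0$, then $\alpha(z)=1$ for every $z>0$.
\end{proposition}

\begin{proof}
Use the two point samplers from Lemma~\ref{lem:limit}, for which the $\eps_k$
are IID. Fix $m\ge1$ and $\eta\in(0,1)$, and let
$K_j=\lceil K^{1-\eta^j}\rceil$. By default take $y_k=1$, which holds
$k\sigma_k^2$ constant. Inspect $T^\circ$ at steps $K_1,\dots,K_m$ until it
first exceeds $z+1$. After a failure at $K_j$ with $j<m$, take $y_k=0$ for
$K_j\le k<K_j\log K$. This multiplies $k\sigma_k^2$ by $(1+o(1))\log K$.

After $j-1$ failures, the variances between $K_{j-1}$ and $K_j$ have sum
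asymptotic to $\sigma_1^2(1-\eta)\eta^{j-1}(\log K)^j$, which dominates all
earlier ones. After a success at $K_j$, the remaining variances have sum
asymptotic to $\sigma_1^2\eta^j(\log K)^j$. Only finitely many variance
sequences can occur, and in each the share of any one step tends to zero. So
$T_K-T_K^\circ\to0$ in probability, and Lindeberg's theorem applies to each
block.

In the limit the inspections see independent standard normals $N_j$. A first
success at $j$ gives the final value $\sqrt{1-\eta}N_j+\sqrt\eta N'$, where
$N_j>z+1$ and $N'$ is another independent standard normal. Now let
$m\to\infty$ and $\eta\to0$.
\end{proof}

Steadiness is an idealization, as the power law is, and it restricts the
conditional variances where Owen and Zhou restrict only their means. Some
restriction of this kind is necessary for any $x\ge0$. To see why, toss a coin
before starting. With probability $1-\eta$, use Gaussian steps with
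$\sigma_k^2=k^{-y}$ until $T_k>z+1$, and make all later variances negligible.
That time is finite by the law of the iterated logarithm. On the other side of
the coin, use nonrandom variances chosen to make $\e(\sigma_k^2)=k^{-y}$
exactly. The power law then holds, and yet
$\liminf_K\pr(T_K>z)\ge1-\eta$.

\section{Generalization}\label{sec:gene}

Suppose that~\eqref{eq:steady} holds with $L\le y_k\le U$, where $L<U<2x+1$.
Put $a=2x+1-U$ and $b=2x+1-L$. Sections~\ref{sec:limit} and~\ref{sec:tail} used
only that $0<a<b$. So Theorem~\ref{thm:tail} holds as stated, with
$\Delta/a=(U-L)/(2x+1-U)$.

When the range of rates is narrow, we can also find the worst case at ordinary
confidence levels. To first order it is a shift of the critical value that does
not depend on $z$, which is the form of the correction in
Theorem~\ref{thm:unif}.

\begin{proposition}\label{prop:narrow}
Let $\theta=(b-a)/(b+a)$. For fixed $z$, as $\theta\to0$,
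$$\alpha(z)=\tail\bigl(z-\theta\sqrt{\pi/8}\,\bigr)+O(\theta^2).$$
\end{proposition}

\begin{proof}
In this proof, constants depend only on a bound for $|z|$. Change time to
$u=e^{\bar gt}$. Then $B(u)=\int_{-\infty}^t\sqrt{\bar g}\,e^{\bar gs/2}\rd W_s$
is a standard Brownian motion, and $D(u)=B(u)-uB(1)$ is independent of $B(1)$.
Let $\rho(u)\propto(r_t/u)^{1/2}$ with $\int_0^1\rho^2=1$. Then
$u\rho'/\rho=\theta\xi/2$ for an adapted $\xi(u)\in[-1,1]$, and
$$
S=B(1)\int_0^1\rho-\frac\theta2\int_0^1\xi\rho D\,\frac{\rd u}u.
$$
For $\theta\le1/4$ we have $|\rho(u)-1|\le C\theta u^{-1/4}$, and so
$1-\int\rho=\frac12\int(\rho-1)^2=O(\theta^2)$. Put
$J=\frac12\int_0^1|D|u^{-1}\rd u$ and $J'=\int_0^1|D|u^{-5/4}\rd u$. Both have
all moments, $J\le J'$, and $\e(J)=\sqrt{\pi/8}$. We obtain
$$
S=B(1)-\frac\theta2\int_0^1\xi D\,\frac{\rd u}u
+O\bigl(\theta^2(|B(1)|+J')\bigr).
$$
For every scheme, $S>z$ thus implies $B(1)>z-\theta J-C\theta^2(1+J')$.

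For the converse take $\xi=1$ when $u<\theta^4$, and
$\xi=-\sgn(B(u)-uz)$ afterwards. On the first range
$\int|D|u^{-1}\rd u\le\theta J'$. On the second,
$-\xi D\ge|D|-2u|B(1)-z|$. For small $\theta$ this scheme therefore has $S>z$
whenever $B(1)>z-\theta J+C\theta^2(1+J')$. Conditioning on $D$ gives
$\alpha_*(z)=\tail(z)+\theta\varphi(z)\e(J)+O(\theta^2)$, locally uniformly in
$z$. Lemma~\ref{lem:limit} transfers this to $\alpha$.
\end{proof}

The square root rule with $y_k\in[0,1]$ has $\theta=1/3$, where the first order
shift is $0.209$. We have not bounded the remainder at that value of $\theta$.
It suggests, but does not prove, that $0.3$ cannot be reduced by much.

\section{Conclusions}\label{sec:conc}

When the rate of improvement of a sampler responds to the data, the square root
rule keeps its $9/8$ variance guarantee but can lose asymptotic normality. For
steady samplers the loss is small enough to repair by adding $0.3$ to the
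critical value, and in the far tail it is given exactly by~\eqref{eq:tail}.
Equal weights admit no such repair. We have not found the exact value of
$\alpha(1.96)$ or the smallest constant that could replace $0.3$. It would also
be useful to cover samplers whose conditional variances fluctuate around a
steady trend.

\end{document}
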